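# Multi-terminal flows in a growing simple network: All pairs minimum cuts in Õ(n^{5/2}) total time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a simple undirected network with $n$ vertices and unit capacities, whose $m\ge n$ edges are inserted one at a time. We give a Monte Carlo algorithm that maintains the exact all pairs maximum flow values in total time $\tilde O(\min\{mn,n^{5/2}\})$. At any moment, the value for a pair is returned in polylogarithmic time and a minimum cut in linear time. Insertions may depend on the values returned, but not on the cuts. The bound matches the one known for a single fixed pair. For dense networks, it lowers the amortized time per insertion from $n^{3/2+o(1)}$ to $\tilde O(\sqrt n)$. For a sequence of insertions independent of the algorithm's random choices, we also maintain an explicit Gomory–Hu cut-tree in total time $O(n^3\log n)$.

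*Keywords:* Multi-terminal network flows; Cut-trees; Minimum cuts; Incremental algorithms

## 1. Introduction

The multi-terminal flow problem asks for the maximum flow values between all pairs of vertices of an undirected network. Gomory and Hu [1] showed that one weighted tree, the cut-tree, gives all these values and a minimum cut for each pair.

Elmaghraby [2] asked how the values react when a capacity varies. Barth, Berthomé, Diallo and Ferreira [3] answered with two cut-trees for one parametric edge and $2^k$ cut-trees for $k$ such edges. They also studied networks that are solved in sequence. When the capacity of an edge $[i,j]$ increases, they obtain the next cut-tree with one minimum cut per edge of the tree path from $i$ to $j$. They asked what such reuse achieves on average, and whether more can be saved. Hartmann and Wagner [4] developed the method further, but no asymptotic gain over recomputation was obtained.

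We study this question when capacities rise from 0 to 1, that is, when $m$ edges are inserted in a simple network with $n$ vertices. In this introduction we assume $m\ge n$, and throughout $\tilde O$ hides factors polylogarithmic in $n$.

A cut-tree can now be computed in time $m^{1+o(1)}$ [5]. Kenneth-Mordoch and Krauthgamer [6] maintain one in a simple network, deterministically, in time $n^{3/2+o(1)}$ per insertion or deletion. Together these results give total time $m\cdot\min\{m,n^{3/2}\}\cdot n^{o(1)}$, which is the best previous bound that we know. Faster exact methods cover very small flow values [7] or a single change of the network [8,9]. For one fixed pair, the known total times are $O(mn)$ [10] and $\tilde O(n^{5/2})$, the latter due to Goranci and Henzinger [11]. With general capacities, amortized time $O(n^{1-\varepsilon})$ is conditionally impossible even for one pair [12].

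Our main result, Theorem 12, is a Monte Carlo algorithm that handles all pairs in total time
$$\tilde O\big(n\cdot\min\{m,n^{3/2}\}\big).$$
It improves the previous bound by a factor of the average degree and meets both single pair bounds. For $m\ge n^{3/2+\varepsilon}$, the average cost of an insertion is smaller than the cost of writing down one cut-tree. We also show that the procedure of [3] uses only $O(n^2\log n)$ minimum cuts over the whole sequence. This yields all the explicit cut-trees in time $O(n^3\log n)$.

The proof divides minimum cuts into two kinds. Cuts of the first kind survive a random contraction onto few terminals. Cuts of the second kind isolate one vertex from a well connected set. This division comes from work on friendly cuts [6,13,14], the contraction is a variant of those in [14–16], and isolating cuts were developed in [17,18].

The new part is the amortization. A sequence may cause $\Theta(n^2)$ unit increases of the cut-tree weights, and we show that $\tilde O(n)$ residual searches account for all of them. In particular, the isolating cuts of a growing set of vertices need only $O(n)$ searches in total. Every other augmentation for these cuts uses a path of at most two edges.

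Section 2 fixes the notation. Section 3 gives the deterministic tools, and Section 4 combines them into the main theorem. Cut-trees are treated in Section 5, and open problems in Section 6.

## 2. Definitions

### 2.1. Growing networks and cut-trees

The network $G=(V,E)$ is simple and undirected, with unit capacities. It starts without edges and receives $m$ insertions, revealed one at a time. We put
$$\mu=n+\min\{m,n^{3/2}\}.$$
For $X\subseteq V$, let $\delta(X)$ be the total capacity of the edges with exactly one end in $X$. The maximum flow value $f_G(s,t)$ is the least capacity of a set that separates $s$ from $t$. We use the standard inequalities
$$\delta(X)+\delta(Y)\ge\delta(X\cap Y)+\delta(X\cup Y),\tag{1}$$
$$\delta(X)+\delta(Y)\ge\delta(X\setminus Y)+\delta(Y\setminus X).\tag{2}$$
The set of vertices having a neighbor in $K$ is denoted by $N(K)$. It may intersect $K$.

**Definition 1.** A *cut-tree* is a weighted tree on $V$ such that the removal of any tree edge $[a,b]$ leaves the two sides of a minimum cut between $a$ and $b$. The weight of that edge is $f_G(a,b)$.

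### 2.2. Links and flows

An edge may be declared a *link* when it is inserted. We write $H$ for the network in which links have infinite capacity. The components formed by the links are called *nodes*, and a cut of finite capacity in $H$ is a union of nodes. The network $G$ is the special case without links.

**Definition 2.** A *$c$-flow* from a vertex $a$ to a set $B$ is a set $F$ of edges other than links, each with an orientation. Its net outflow must be $c$ at the node of $a$, at most 0 at the nodes meeting $B$, and 0 at all other nodes. If $B=\{b\}$ and $a,b$ share a node, we require instead net outflow 0 everywhere, whatever $c$ is.

An arc $(x,y)$ along an edge is *residual* unless $F$ contains that edge oriented from $x$ to $y$. A $c$-flow between two vertices remains one after the insertion of edges or links. All flows below have $c\le 2n$.

**Lemma 3.** *Let $F$ be a $c$-flow from $a$ to $B$, and let $R$ be the set reachable from $a$ by residual arcs.*

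1. *If $R$ meets $B$, a residual path from $a$ to $B$ turns $F$ into a $(c+1)$-flow.*
2. *Otherwise $\delta(R)=c$, and $R$ is a minimum cut between $a$ and $B$.*
3. *Every set $X$ with $a\in X$, $X\cap B=\emptyset$ and $\delta(X)\le c$ contains $R$.*

**Proof.** The first statement is the usual augmentation. If a union of nodes $X$ contains $a$ and avoids $B$, its net outflow is $c$. Hence $\delta(X)\ge c$, with equality exactly when no residual arc leaves $X$. This gives the other two statements. □

## 3. Effect of insertions on three flow problems

All algorithms in this section are deterministic.

### 3.1. A single flow

The first lemma is a bound of Karger and Levine [19], adapted to links. The second is due to Conforti, Hassin and Ravi [20]. We include both proofs.

**Lemma 4.** *A $c$-flow $F$ can be reduced, in time $O(n+|F|)$, to a $c$-flow contained in $F$ that has $O(\mu)$ edges.*

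**Proof.** View $F$ as a digraph on the nodes and remove its directed cycles by depth-first search. What remains is empty or is a union of $c$ paths.

Order the nodes topologically and number the vertices node by node. A gap between two consecutive numbers is spanned by at most two edges of each path. The spans of all edges therefore sum to at most $2cn$, so at most $2n\sqrt c$ edges have span greater than $\sqrt c$. Since the network is simple, at most $n\sqrt c$ edges have span at most $\sqrt c$. Thus at most $\min\{m,3n\sqrt c\}$ edges remain. □

**Lemma 5.** *Given $c$-flows of size $O(\mu)$ from $a$ to $b$ and from $d$ to $b$, a $c$-flow of size $O(\mu)$ from $a$ to $d$ can be computed in time $\tilde O(\mu)$.*

**Proof.** Work on the nodes. Extract edge-disjoint paths $P_1,\dots,P_c$ from the first flow and $Q_1,\dots,Q_c$ from the second. Paths may have length zero.

Send a walker from $a$ along each $P_i$. When it meets an edge of some $Q_j$, it stops there unless $Q_j$ already holds a walker closer to $d$. If it stops, the walker previously held by $Q_j$, if any, resumes its walk. The process takes linear time.

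Pair each stopped walker with the path that holds it. Pair the other walkers, which have reached $b$, with the paths that hold none. For each pair, take the two initial segments up to and including the stopping edge, or the two whole paths if the walker reached $b$. Their union is connected and contains $a$ and $d$.

If a walker passed or left an edge of $Q_j$, then $Q_j$ finally holds a walker strictly closer to $d$. That edge is thus outside the chosen segment of $Q_j$. Consequently the $c$ unions are edge-disjoint. Take a path from $a$ to $d$ in each, and apply Lemma 4. □

We call this operation *composition*.

A *monitor* of a flow maintains the set $R$ of Lemma 3, as a membership array, together with a residual search tree. As in [19], we use dynamic connectivity to avoid scanning unused edges. The structure of [21] maintains a spanning forest in amortized time $O(\log^2 n)$ per edge insertion or deletion. A forest edge leaves the forest only when it is deleted, and a deletion brings in at most one replacement edge. All monitors of a network share one such structure, which costs $\tilde O(n+m)$ for the insertions themselves.

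**Lemma 6.** *A monitor of a flow of size $O(\mu)$ takes total time $\tilde O(\mu)$, plus $O(1)$ for each insertion reported to it. This remains true if the flow undergoes changes that preserve $R$ and its search tree, provided that $O(\mu)$ edges are used in all.*

**Proof.** Initially $R=\emptyset$ and we explore from the source. Later, when a new edge gives a residual arc leaving $R$, we explore from the head of this arc.

To explore from $u$, start with $D=\{u\}$. While the forest has an edge $[x,y]$ with $x\in D$ and $y\notin D$, proceed as follows.

- If $y\notin R$ and $(x,y)$ is residual, add $y$ to $D$ with predecessor $x$.
- Otherwise, delete the edge from the connectivity structure.

When the loop stops, every edge leaving $D$ has been deleted. So every residual arc leaving $D$ enters $R$, and $R\cup D$ is the new reachable set. We then reinsert the deleted edges.

The forest edges leaving $D$ are kept in a work list, fed by the new vertices and by the replacement edges. The predecessor edges span $D$ and stay in the forest, so no other forest edge lies inside $D$. The work is therefore $\tilde O(1)$ per vertex of $D$ and per deleted edge.

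Every edge between $R$ and its complement belongs to the flow, except the edge just inserted. Hence all deleted edges but one are flow edges incident with $D$. The sets $D$ of different explorations are disjoint, so each flow edge is charged at most twice. □

### 3.2. All pairs among few terminals

**Proposition 7.** *Fix a nonempty set $Z\subseteq V$ and an integer $1\le k\le 2n$. The $m$ insertions of edges and links in $H$ can be processed in total time $\tilde O(|Z|(k\mu+m))$ so that:*

1. *for each $c\le k$, the partition $\mathcal P_c$ of $Z$ by the equivalence relation $f_H(a,b)\ge c$ is maintained explicitly;*
2. *given $a,b\in Z$, we find in time $O(\log n)$ either that $f_H(a,b)\ge k$, or this value and a pointer to a minimum cut.*

**Proof.** *Data.* We keep partitions $\mathcal P_0,\dots,\mathcal P_k$, each refining the preceding one. Initially $\mathcal P_0=\{Z\}$ and the others consist of singletons. Each class has a leader, and $\ell_c(u)$ denotes the leader of the class of $u$ in $\mathcal P_c$.

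For all $u$ and $c$ we store a $c$-flow $F_c(u)$ of size $O(\mu)$ from $u$ to $\ell_c(u)$. These flows are initially empty. They certify that no cut of capacity less than $c$ splits a class of $\mathcal P_c$.

For $c<k$, call $(u,c)$ *active* if $u$ leads its class in $\mathcal P_{c+1}$ and this class does not contain $\ell_c(u)$. The number of active pairs is
$$\sum_{c<k}\big(|\mathcal P_{c+1}|-|\mathcal P_c|\big)<|Z|.$$
Each active pair has a monitor of $F_c(u)$, with reachable set $R_c(u)$.

*Update.* We report the insertion to all monitors, and then apply two rules for as long as possible.

(a) If $(u,c)$ is active and $\ell_c(u)\in R_c(u)$, merge the classes of $u$ and $\ell_c(u)$ in $\mathcal P_{c+1}$.

(b) If $(u,c)$ and $(v,c)$ are distinct active pairs with $\ell_c(u)=\ell_c(v)$, $v\in R_c(u)$ and $u\in R_c(v)$, merge the classes of $u$ and $v$ in $\mathcal P_{c+1}$.

In both cases the flow value between the two classes exceeds $c$. For (a), this is Lemma 3(1). For (b), suppose that a cut of capacity at most $c$ separates $u$ from $v$. Let $X$ be its side that avoids their common leader, say with $u\in X$. Lemma 3(3) gives $v\in R_c(u)\subseteq X$, a contradiction.

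To merge two classes, let $a$ lead the smaller one and $b$ the other. Compose $F_c(a)$ and $F_c(b)$ into a $c$-flow between $a$ and $b$. One residual search extends it to a $(c+1)$-flow. For each $x$ in the smaller class, compose this flow with $F_{c+1}(x)$, and make $b$ the leader of $x$. If $(x,c+1)$ is now active, start a new monitor for it. No other pair can become active. Obsolete monitors are discarded.

*Correctness.* Suppose that no rule applies. Let $c$ be the largest index for which two given terminals share a class, and suppose that $c<k$. Let $\ell$ be the leader of that class, and let $u,v$ be their leaders in $\mathcal P_{c+1}$.

Since (a) does not apply, each monitored set at level $c$ has capacity $c$ and avoids its sink. If $\ell$ lies in the class of $v$, then $(u,c)$ is active and $R_c(u)$ separates $u$ from $\ell$. The case where $\ell$ lies in the class of $u$ is symmetric. Otherwise both pairs are active, and since (b) does not apply, one of $R_c(u)$ and $R_c(v)$ separates $u$ from $v$.

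A cut of capacity $c$ splits no class of $\mathcal P_{c+1}$. In every case the cut found thus separates the two terminals, and their flow value is exactly $c$. The index $c$ is found by binary search.

*Time.* At each level, a terminal is in the smaller class at most $\log_2 n$ times. There are therefore $O(k|Z|\log n)$ compositions and monitors, each of cost $\tilde O(\mu)$. A rule can become applicable only when a terminal enters a monitored set, possibly at the start of the monitor. It is then tested in constant time and queued. Reporting the insertions costs $O(|Z|m)$. □

### 3.3. Isolating cuts of a growing set

Here there are no links. For $v\in K\subseteq V$, an *isolating cut* of $v$ is a set $X$ with $X\cap K=\{v\}$. The minimum capacities of these cuts can sum to $\Theta(n^2)$, so we cannot afford one search per augmentation.

**Proposition 8.** *Suppose that edges are inserted in $G$ and vertices are added to $K$, in any order. A minimum isolating cut of each member of $K$, and its capacity, can be maintained in total time*
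$$\tilde O\big((|K|+|N(K)|)\,\mu+m\big),$$
*where $K\ne\emptyset$ and $N(K)$ are taken at the end of the sequence.*

**Proof.** *Data.* Each $v\in K$ keeps a $c_v$-flow from $v$ to $K\setminus\{v\}$, and a monitor with reachable set $R_v$.

Whenever $R_v$ contains another member of $K$, we augment along the search tree, stopping at the first such member on the path. We then apply Lemma 4 and start a new monitor. We call this a *long augmentation*. Between operations, $R_v$ is thus a minimum isolating cut.

At these moments the sets $R_v$ are disjoint, as in [17,18]. Indeed, $R_u\setminus R_v$ and $R_v\setminus R_u$ are isolating cuts of $u$ and $v$. By (2) they are both minimum, and Lemma 3(3) gives $R_u\subseteq R_u\setminus R_v$.

Each vertex records the sets $R_v$ that contain it, and also its neighbors in $K$. An inserted edge then concerns at most two monitors, and a new member concerns at most one old monitor.

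*Short routes.* An edge $[v,y]$ has a *short route* for $v$ if $y\in K$, or if some arc $(y,b)$ with $b\in K\setminus\{v\}$ is residual. The route is $v,y$ in the first case and $v,y,b$ otherwise.

When $v$ joins $K$, we start from the empty flow and examine its edges one by one, augmenting along a short route whenever there is one. We then start its monitor.

When an edge $[v,y]$ is inserted later, we again look for a short route. If there is one, then $y\notin R_v$, since $R_v$ was closed under residual arcs and contained no other member. The augmentation thus preserves $R_v$ and its search tree. If there is none, the edge is reported to the monitor as usual.

*Number of long augmentations.* Call an edge $[b,y]$ *late at $y$* if $b$ already belonged to $K$ when the edge was inserted. Consider an edge $[v,y]$ that had no short route when it was examined for $v$. We call the pair $(v,y)$ *exceptional* in two cases:

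- the edge was examined when $v$ joined $K$;
- the edge is one of the first two late edges at $y$.

In all other cases we call the pair *blocked*.

In the first case $y\notin K$, so the short routes chosen before used no edge at $y$. Hence $y$ had no neighbor in $K$ before $v$ joined, and this happens at most once for each $y$. There are therefore at most $3|N(K)|$ exceptional pairs.

Fix $v$. Let $x_v$ and $b_v$ count its exceptional and blocked pairs, and let $S_v$ and $L_v$ count its short and long augmentations. We have $S_v+L_v=c_v\le\deg(v)=S_v+x_v+b_v$, so
$$L_v\le x_v+b_v.\tag{3}$$

Now let $(v,y)$ be blocked. When $[v,y]$ arrived, there were two earlier late edges $[b,y]$ and $[b',y]$. Both $b$ and $b'$ differ from $v$ because $G$ is simple. Since there was no short route, the flow of $v$ contained the arcs $(y,b)$ and $(y,b')$.

The vertex $b$ has been in $K$ for as long as $[b,y]$ has existed. Augmenting paths stop at the first member of $K\setminus\{v\}$, and Lemma 4 only removes arcs. So $(y,b)$ was the last arc of some augmentation, and the same holds for $(y,b')$. These two augmentations were long, since a short one would have used $[v,y]$.

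The last arc of an augmentation determines $y$. Hence $L_v\ge 2b_v$, and (3) gives $L_v\le 2x_v$. Summing over $v$, we obtain
$$\sum_{v\in K}L_v\le 6|N(K)|.$$

*Time.* At most $|K|+6|N(K)|$ monitors are started. Short routes add at most $2n$ edges to a flow, so each monitor costs $\tilde O(\mu)$ by Lemma 6.

To find a short route through $y$, we scan the neighbors of $y$ in $K\setminus\{v\}$ until a residual arc appears. Every skipped arc belongs to the flow, and $y$ is examined at most once for $v$. These scans thus cost $\tilde O(\mu)$ per monitor. All other bookkeeping costs $\tilde O(n)$ per member and $\tilde O(1)$ per insertion. □

## 4. All pairs maximum flow values and minimum cuts

### 4.1. Values within a factor of two

We first sparsify in the manner of Nagamochi and Ibaraki [22]. Keep forests $E_1,\dots,E_{2n}$, and put each new edge in the first forest in which its ends are not connected. Vertices connected in $E_{i+1}$ are connected in $E_i$, so this forest is found by binary search. The total cost is $\tilde O(n^2)$.

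For a power of two $w\le n$, let $G_w$ be the union of the first $2w$ forests. It is a growing simple network with at most $2wn$ edges. If an edge outside $G_w$ crosses a cut, then each of these forests crosses it too. Therefore
$$\delta_{G_w}(X)<2w\quad\Longrightarrow\quad\delta_{G_w}(X)=\delta_G(X).\tag{4}$$
In the rest of this subsection, cuts, degrees and neighbors refer to $G_w$.

A *trial* puts each vertex in a set $Z$ independently with probability $\min\{1,16/w\}$. It is abandoned if $Z$ is empty or $|Z|>128n/w$. The trial declares some edges incident with $Z$ to be links, which turns $G_w$ into a network $H$. It runs Proposition 7 on $H$ and $Z$ with $k=2w$.

A vertex is *attached* if it belongs to $Z$ or is an end of a link. Its *center* is itself if it belongs to $Z$, and the other end of its first link otherwise.

A *cluster* consists of all attached vertices whose centers lie in one class of $\mathcal P_w$. Thus two attached vertices $s,t$ share a cluster exactly when $f_H(s,t)\ge w$. Each cluster $K$ has a structure of Proposition 8 on its own copy of $G_w$, in which links count as ordinary edges. Initially the clusters are the singletons of $Z$.

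**Algorithm 1** Insert($e$)

▹ *Processes a new edge $e$ of $G_w$ in one trial.*

1. If $e$ has an end in $Z$, declare it a link with probability $2^{-9}$, independently of all other choices.
2. Insert $e$ in $H$.
3. For each merge that Step 2 made in $\mathcal P_w$, discard the structure of the cluster with fewer vertices, and add these vertices one by one to the other cluster.
4. Insert $e$ in the structure of every cluster.
5. If $e$ attaches a new vertex, add this vertex to the cluster of its center.

**Lemma 9.** *A trial takes total time $\tilde O(n\mu)$.*

**Proof.** We have $|Z|k=O(n)$, and $|Z|$ times the number of insertions is $O(n^2)$. By Propositions 7 and 8, it remains to show that $\sum(|K|+|N(K)|)=\tilde O(n)$. The sum ranges over all cluster structures, each taken at the end of its life.

We first claim that, between insertions, any $j$ distinct clusters satisfy
$$\sum_{i=1}^j|N(K_i)|\le|N(K_1\cup\dots\cup K_j)|+2w(j-1).\tag{5}$$
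Two clusters are separated by a cut of $H$ of capacity less than $w$, and such a cut splits no cluster. So at most $j-1$ such cuts separate all the $K_i$ from each other. Let $C$ be the set of edges crossing these cuts. A vertex $y$ is joined to at most one of the $K_i$ by edges outside $C$. Hence the number of sets $N(K_i)$ containing $y$ is at most one plus the number of edges of $C$ at $y$. Summing over $y\in N(K_1\cup\dots\cup K_j)$ proves (5).

Whenever Step 4 or Step 5 adds a vertex to a set $N(K)$, charge one unit to the member of $K$ adjacent to it. Then $|N(K)|$ never exceeds the total charge of the members of $K$, since merging preserves this property.

Let $\Psi$ be the sum of $|N(K)|$ over the current clusters. It starts at 0 and rises by one with each charge. When Step 3 fuses $j$ clusters into one, their structures have not yet received $e$, so $\Psi$ falls by at most $2w(j-1)$ by (5). If $j$ clusters remain at the end, (5) also gives $\Psi\le n+2w(j-1)$. The total charge is thus at most $n+2w|Z|=O(n)$.

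Each vertex belongs to at most $1+\log_2 n$ structures during the trial. The required sum is therefore $O(n\log n)$. □

For two attached vertices $s$ and $t$, the trial *offers* those of the following cuts that have capacity less than $2w$:

- the cut given by Proposition 7 for their centers;
- the maintained isolating cuts of $s$ and of $t$, if these vertices share a cluster.

No link crosses the first cut, so it puts $s$ and $t$ on the sides of their centers. Every offered cut therefore separates $s$ from $t$. By (4), its recorded capacity is its capacity in $G$. The offers are found in time $O(\log n)$.

In the next two lemmas, the sequence of insertions and a moment in it are fixed.

**Lemma 10.** *Let $\delta(X)<2w$, and let $s$ and $t$ each have at least $w/8$ neighbors on their own side of $X$. With probability at least $2^{-21}$, the trial is not abandoned, $s$ and $t$ are attached, and no link crosses $X$.*

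**Proof.** The set $Z$ misses the given neighbors of $s$ with probability at most $e^{-2}$, and likewise for $t$. The expected number of edges that cross $X$ and have an end in $Z$ is at most 64. By Markov's inequality, this number exceeds 256 with probability at most $1/4$. Also, $|Z|>128n/w$ with probability at most $1/8$. With probability at least $1/4$, none of these four events occurs.

Fix such a set $Z$. No link crosses $X$ with probability at least $1-256\cdot2^{-9}=1/2$. Choose an edge from $s$ to $Z$ and an edge from $t$ to $Z$, neither crossing $X$. Independently of the crossing edges, both are links with probability at least $2^{-18}$. □

**Lemma 11.** *If $w\le f_G(s,t)<2w$, a trial offers a minimum cut between $s$ and $t$ with probability at least $2^{-21}$.*

**Proof.** By (4), the flow value is the same in $G_w$ as in $G$. Let $X$ be a minimum cut of $G_w$ with $s\in X$ and $t\notin X$. Both vertices have degree at least $\delta(X)\ge w$. It suffices to show that a cut of capacity at most $\delta(X)$ is offered.

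Suppose first that $s$ and $t$ each have at least $w/8$ neighbors on their own side. In the event of Lemma 10, the set $X$ separates their centers and keeps its capacity in $H$. Proposition 7 then supplies the required cut.

Otherwise we may assume by symmetry that $s$ has $d<w/8$ neighbors in $X$. The set $Y=X\setminus\{s\}$ satisfies
$$\delta(Y)=\delta(X)-(\deg(s)-d)+d\le 2d<w/4.$$
Both $s$ and $t$ lie outside $Y$, and each has more than $3w/4$ neighbors outside $Y$. So Lemma 10 applies to $Y$.

In the event of that lemma, $s$ and $t$ are attached. They share a cluster $K$ because $f_H(s,t)\ge w$. The set $Y$ has capacity less than $w$ in $H$ and avoids $s$, so it avoids all of $K$. Thus $X\cap K=\{s\}$, and the minimum isolating cut of $s$ has capacity at most $\delta(X)$. □

### 4.2. All values

**Theorem 12.** *Fix a constant $\alpha>0$. Let a simple undirected network with $n$ vertices and unit capacities be built by $m$ online edge insertions. There is a randomized algorithm with total update time*
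$$\tilde O\big(n^2+\min\{mn,n^{5/2}\}\big)$$
*that answers a query $(s,t)$, at any moment, in time $O(\log^3 n)$. The answer is a cut separating $s$ from $t$, together with its capacity. The cut is given by a pointer that allows membership tests in constant time, and hence listing in time $O(n)$.*

*With probability at least $1-n^{-\alpha}$, all answers at all moments are minimum cuts. This holds if the insertions are independent of the algorithm's random choices, or depend on them only through the values returned.*

**Proof.** For each power of two $w\le n$, run $\lceil 2^{21}(\alpha+4)\ln n\rceil$ independent trials. By Lemma 9, the total time is $\tilde O(n\mu)$.

If $s$ and $t$ are disconnected, return the component of $s$ in $E_1$. Otherwise return the cheapest of $\{s\}$ and the cuts offered by the $O(\log^2 n)$ trials.

Consider a fixed sequence of insertions. By Lemma 11, the answer for a given pair at a given moment is wrong with probability at most $n^{-\alpha-4}$. There are at most $n^4$ choices of a pair and a moment, and a union bound gives the claim.

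Now suppose that an adversary chooses the insertions from the values returned. Fix its own random choices, and consider the sequence that it produces when it receives the true values. This sequence is independent of the algorithm. With probability at least $1-n^{-\alpha}$, the algorithm is correct throughout this sequence. In that event, by induction, it is the sequence actually produced. □

No attempt has been made to optimize the constants.

## 5. Computation of cut-trees

We return to the procedure of [3, Theorem 17]. Let $T$ be a cut-tree, let $[i,j]$ be the inserted edge, and let $P$ be the path from $i$ to $j$ in $T$.

The new edge crosses no cut defined by a tree edge outside $P$, so these cuts remain minimum. Contracting $P$ to one supervertex thus gives a valid intermediate tree of the Gomory–Hu algorithm. This also holds for disconnected networks, where some weights are 0. The algorithm finishes with $|P|$ minimum cuts, where $|P|$ counts edges.

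A single path may have $n-1$ edges. The next lemma bounds the sum of the lengths.

**Lemma 13.** *Over any sequence of insertions in a simple network with unit capacities, and for any choice of the cut-trees, $\sum|P|=O(n^2\log n)$.*

**Proof.** Fix a power of two $w\le n$. Suppose that a tree path has $r$ edges with weight in $[w,2w)$. They define nested cuts $X_1\subset\dots\subset X_r$. Each difference $X_{h+1}\setminus X_h$ contains an end of the $h$-th of these edges, and this vertex has degree at least $w$.

The set $D=X_{h+8}\setminus X_h$ therefore contains eight vertices of degree at least $w$, while $\delta(D)<4w$. One of the eight has more than $w/2$ neighbors in $D$, so $|D|>w/2$. There are $\lfloor(r-1)/8\rfloor$ disjoint sets of this form, which gives $r=O(n/w)$.

If $P$ has an edge of weight less than $2w$, then $f_G(i,j)<2w$ before the insertion. The new edge then enters $G_w$, which happens at most $2wn$ times. The weights in $[w,2w)$ thus contribute $O(n^2)$ to the sum.

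Edges of weight 0 occur in $P$ only when the insertion joins two components. They also contribute $O(n^2)$. □

When $m=\Omega(n^2)$, the procedure of [3] thus uses $O(\log n)$ minimum cuts per insertion on average. Theorem 12 makes each of them cheap.

**Theorem 14.** *In a simple undirected network with unit capacities, an explicit cut-tree can be maintained under edge insertions in total time $O(n^3\log n)$. If the insertions are independent of the algorithm's random choices, all the trees are correct with probability at least $1-n^{-\alpha}$, for any fixed $\alpha>0$.*

**Proof.** We run the procedure above and take the minimum cuts from Theorem 12. A step of the Gomory–Hu algorithm needs a minimum cut between two vertices $s,t$ of a supervertex that splits no subtree hanging from this supervertex. We obtain it by uncrossing, as Gusfield does [23].

Each edge of the intermediate tree stores a pair of vertices for which its cut is minimum. Let $X$ be a minimum cut between $s$ and $t$. Let $S$ be the vertex set of a hanging subtree, with stored pair $a\in S$, $b\notin S$.

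Suppose that $a\in X$. Then $X\cap S$ separates $a$ from $b$, so $\delta(X\cap S)\ge\delta(S)$. By (1), $X\cup S$ is again a minimum cut between $s$ and $t$. If $a\notin X$, the same argument applies to the complement of $X$.

The hanging subtrees are disjoint, so each can simply be placed on the side of its vertex $a$. A step therefore costs one query and $O(n)$ further time. Lemma 13 and Theorem 12 give the bound. □

## 6. Open problems

The bound of Theorem 14 is weaker than that of Theorem 12, and it improves on [5,6] only when $m$ exceeds roughly $n^{3/2}$. Can an explicit cut-tree be maintained in total time $\tilde O(n^{5/2})$? Our amortization uses both unit capacities and the absence of deletions. Does a similar bound hold for online deletions, the direction that [3] also found harder? Can the random links be replaced by a deterministic choice? Finally, can the exponent $5/2$ be lowered, even for a single pair?
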